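# Size-Independent Shape Formation of Dense Robot Swarms under Worst-Case Range and Odometry Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether onboard sensors of fixed accuracy suffice for shape formation in swarms of every size. We consider $n$ robots in dimension $d\in\{2,3\}$ that have no compass and measure only nearby ranges and their own displacements, with adversarial errors of level $\varepsilon$. We prove a threshold theorem. If $\varepsilon$ is below a constant independent of $n$, a deterministic distributed strategy forms the target without collisions and stops within $O(n^{1/d})$ rounds. Every pairwise distance is then correct up to a factor $1\pm O(\varepsilon)$. Both orders are optimal in the worst case.

The start and the target must have a fixed minimum spacing and be dense around a seed, so the sensing radius must be a large constant multiple of the spacing. The robots are synchronous, have identifiers, do not drift at rest, and exchange messages of unrestricted length $O(\log^* n)$ times per round. Their computation is unrestricted in general and polynomial with a compass. We also prove that no deterministic strategy has such a threshold if every robot except the seed must keep moving at a fixed minimum speed.

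**Note to Practitioners.** Odometry errors grow with the distance traveled, and hence with the size of a formation. This article shows that better sensors are not needed in principle to compensate. The swarm can deploy an irregular network of stationary robots, assign coordinates only after that network is complete, place the other robots against it, and then withdraw it. The constants in the proofs are very large and no experiments are reported. The contribution is a guarantee of feasibility and a design principle.

## I. Introduction

Shape formation asks a swarm to move from its initial arrangement to a prescribed pattern. When no positioning system is available, a robot typically has only a ranging radio and an odometer. Lü et al. [1] showed that recorded data from these sensors localize neighboring robots without persistent excitation (PE), and built a shape formation method on this fact. Their theorems concern estimation from exact measurements. Noise and the formation process itself are evaluated by simulation and experiment.

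The purpose of such methods is to serve very large swarms. This raises a basic question: *can the sensors be fixed first, and the swarm then be made arbitrarily large?* There are two obstacles.

First, errors accumulate. In [1], a robot locates itself in the shape by adding its odometry to an agreed initial position. It may have to travel a distance of order $n^{1/d}$, after which two neighbors can disagree by order $\varepsilon n^{1/d}$. Localizing each robot from those placed before it, as in [2], passes errors from one layer to the next.

Second, stationary references are hard to deploy quickly. The swarm must place them itself, in a region where it has no coordinates. A front that advances at constant speed needs a supply of robots along its whole extent. The errors determine the shape of that front, and information about it travels only a few hops per round.

This article overcomes both obstacles in the model of Section III. Its contributions are as follows.

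1) We grow a *scaffold* of stationary robots at constant speed without using global coordinates (Theorem 1). Its recorded ranges then determine a chart whose distortion is independent of its size (Theorem 2).

2) We prove the main result, Theorem 3. For separated starts and targets that are dense around a seed, errors below a size-independent threshold allow collision-free formation with distortion $O(\varepsilon)$ in $O(n^{1/d})$ rounds. Neither configuration has to be convex or connected.

3) We show that both orders are optimal (Theorem 4), and that persistent motion of all non-seed robots destroys the threshold (Theorem 5). In this worst-case sense, the decision in [1] to let excitation end is necessary for scalability.

Section II reviews earlier work and Section III gives the model. Sections IV and V present the localization and formation strategies. Section VI gives the lower bounds, and Section VII concludes. All proofs are in the Appendix.

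## II. Related Works

### A. Distributed Shape Formation

Task swapping [3] and mean-shift exploration [4] use positions in a common frame. A recent mean-shift method has a convergence proof for convex shapes [5]. Edge following [2] works from local ranges, but only boundary robots move.

The closest results on inaccurate hardware come from distributed computing. Bose, Das and Sau [6] allow movement errors, but every robot sees the exact positions of all others. Hahn, Harbig and Kling [7] form connected patterns with limited visibility in $O(n)$ rounds. Their robots start in mutual view and need a sensor precision of order $n^{-1/2}$ or finer. Both works allow much less memory and communication than we do.

To our knowledge, no earlier result gives size-independent distortion with bounded sensing range and fixed worst-case errors in both sensing and motion.

### B. Relative Localization

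Relative positions can be estimated from ranges and odometry under PE [8] or from recorded data [1]. We use the same regression locally. The use of stationary teammates as landmarks goes back to Kurazume, Nagata and Hirose [9], and incremental deployment to work such as [10]. Error scaling in static networks with random errors is studied in [11].

### C. Sources of the Techniques

Our lower bound for persistent motion adapts the hidden-drift argument of gradient clock synchronization [12], [13]. Lenzen [14] has recently shown how to mitigate that phenomenon when errors change slowly, which we do not assume. Our chart for robots with a compass follows the shortest-path method of [15].

We round cumulative flows as in [16]. Our supply routes resemble the chains of balls used for Poincaré inequalities [17]. Lemma 5 is a discrete annular decay estimate in the spirit of [18], and the compass-free chart uses a local-to-global argument in the spirit of [19]. We also use Linial's theorem [20]: a graph of bounded degree with identifiers below $n$ can be properly colored with a bounded number of colors in $O(\log^* n)$ message exchanges.

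## III. Preliminaries and System Overview

### A. Notation and Robot Model

Let $d\in\{2,3\}$, and let $B(x,\rho)$ be the closed Euclidean ball. A set is *$a$-separated* if its points are at least $a$ apart. Such a set has at most $(2\rho/a+1)^d$ points in a ball of radius $\rho$, which we call the *packing bound*. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

The robots have identifiers $0,\dots,n-1$, and robot $0$ is the *seed*. Robot $i$ has a position $p_i\in\mathbb R^d$ and a body frame $Q_i\in SO(d)$, and knows neither. The unit of length is chosen so that the sensing radius is $1000$. Each synchronous round has three parts.

*Sensing.* Robots within distance $1000$ are linked, and robots more than $2000$ apart are not. An adversary decides the other links. Linked robots learn each other's identifiers and a common reading within $\varepsilon$ of their distance.

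*Communication.* Linked robots exchange messages $O(\log^* n)$ times. Message length, memory and computation are not restricted.

*Motion.* Robot $i$ commands an odometric displacement $z_i$ with $\|z_i\|\le1$ and moves along a segment according to

$$
p_i^+=p_i+Q_iz_i+\omega_i,\qquad \|\omega_i\|\le\varepsilon\|z_i\|,\qquad \|Q_i^+-Q_i\|\le\varepsilon\|z_i\|. \tag{1}
$$

The adversary chooses all errors with full knowledge of the strategy and the past. We say that the robots *have a compass* if $Q_i\equiv I$. A heading bias of order $\varepsilon$ is then covered by $\omega_i$.

### B. Shapes and Distortion

The target is a set $S\subset\mathbb R^d$ of $n$ *sites*. For a bijection $i\mapsto s_i$ from robots to sites, the *distortion* is

$$
\mathcal D=\max_{i\ne j}\left|\frac{\|p_i-p_j\|}{\|s_i-s_j\|}-1\right|.
$$

It measures the accuracy of neighboring and distant pairs alike.

Let $\Lambda$ be the constant fixed in the proof of Theorem 3, and put $L=(n/\Lambda)^{1/d}$. A point $x$ of an $n$-point set $X$ is a *bulk point* if

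$$
|X\cap B(x,\rho)|\ge\Lambda\rho^d\qquad\text{for }1\le\rho\le L. \tag{2}
$$

In particular, $X\subset B(x,L)$ when $L\ge1$.

**Assumption 1.** We have $n\ge\Lambda$. The set $P$ of initial positions and the target $S$ are $a$-separated, where $0<a\le1$. The seed starts at a bulk point of $P$, and $0$ is a bulk point of $S$. All robots know $S$, $a$ and $\varepsilon$.

**Remark 1.** The assumption forces $a$ to be small, but it need not decrease with $n$. For example, every point of a cubic lattice block with spacing at most $\Lambda^{-1/d}/\sqrt d$ is a bulk point. More generally, Lemma 1 shows that *any* set of diameter $D$ has at most $\Lambda(8\sqrt d D)^d$ points that are not bulk points. If the average density $n/D^d$ exceeds a constant, a seed chosen at random, as in [1], is therefore suitable with probability at least $0.99$.

### C. System Overview

At any time, each robot has one of four roles.

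| Role | Description |
|---|---|
| Sleeper | Waits at its initial position |
| Beacon | Is a stationary node of the scaffold |
| Token | Is a spare robot parked within distance $4$ of the beacon that holds it |
| Settled | Waits next to its final position |

The *load* of a beacon is the number of tokens it holds. Initially, the seed is the only beacon and all other robots are sleepers.

The first phase grows the scaffold over the whole working region and collects the sleepers as tokens. Beacons only have to be separated and leave no large gaps, so placement errors do not accumulate into a defect. The second phase computes one chart from the recorded data. The third phase fills the sites from the outside inward while running the growth backward, until the beacons themselves have become part of the shape.

## IV. Scaffold-Based Relative Localization

### A. Local Measurement and Motion

Put $\delta=c_0a$ for a small constant $c_0\le1/100$. Let $\gamma=C\varepsilon/a$ be the error bound of Lemma 2. We assume $\varepsilon\le ca^2$, with $c$ so small that every bound $C\gamma$ below is at most $\delta/100$.

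Motion is organized in *errands*. An errand is ordered by a beacon and moves one robot between two points within distance $200$ of that beacon.

The mover first *probes*. With $\lambda=\delta/10$, it commands $\lambda e_\iota$ and then $-\lambda e_\iota$ for each basis vector $e_\iota$. For every robot whose initial reading $\varrho_0$ is at most $450$, let $\varrho_\iota$ be the reading after the $\iota$th outward move. The coordinates of that robot are estimated by

$$
\hat\xi_\iota=\frac{\varrho_0^2-\varrho_\iota^2+\lambda^2}{2\lambda},\qquad \iota=1,\dots,d. \tag{3}
$$

These estimates form the mover's *map*, in which it then travels by odometry. To *park at* a point means to stop within map distance $1/4$ of it and at map distance at least $6\delta$ from all other robots. A beacon *passes* a token to another beacon by having it park there.

When a beacon is created, it and each linked beacon record their reading once. Two beacons are *adjacent* if this reading is at most $7$, and *in conflict* if it is at most $950$. Beacons will be $1$-separated, so both graphs have bounded degree. The adjacency degree is at most $\Delta=17^d$.

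Errands are grouped into *steps* of $C/a$ rounds. A step begins with ten exchanges in which adjacent beacons share everything they know. The conflict graph is then colored by Linial's algorithm. The colors take turns, and in its turn each beacon orders a bounded number of errands in synchronized slots.

We maintain the following invariant between errands.

> **(I)** All robots are $\delta$-separated, the unsettled robots are $5\delta$-separated, and every unit ball contains at most $C_0a^{-d}$ robots.

Theorems 1 and 2 assume (I). The proof of Theorem 3 shows that it always holds.

### B. Beacon Placement

Each beacon $v$ has a *generation* $g(v)$, and the seed has generation $0$. Let $V_k$ be the set of beacons of generation at most $k$. A point is *covered* by $V_k$ if it is within distance $3$ of one of them.

Generation $k$ is created in *epoch* $k$. An epoch has $(M+1)\Theta$ steps, numbered from $0$, where $M$ and $\Theta$ are constants. In step $0$, each beacon $v$ of generation $k-1$ has a token probe and look for a *vacancy*. This is a map point at distance

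- at most $4.1$ from $v$,
- at least $2$ from every beacon, and
- at least $3.5$ from every beacon of $V_{k-2}$.

If a vacancy exists, the token parks at it and becomes a beacon of generation $k$ with *parent* $v$. The search is then repeated with another token. Otherwise, the token parks at $v$ and the search ends.

In steps $\Theta,2\Theta,\dots,M\Theta$, each parent passes one token to each child. Every new beacon thus ends its epoch with load $M$. *Stage* $K$ consists of epochs $K+1,\dots,2K+1$.

### C. Token Supply

Each token spent by a parent must be replaced from the interior. We record it as a unit *debt*, which travels toward the seed and spreads out as it goes.

A *flow* is an antisymmetric function $f$ on pairs of adjacent beacons. It *carries* $\mu$ to $\mu'$ if $\sum_wf(v,w)=\mu(v)-\mu'(v)$ for all $v$.

Let $u_m$ be the $m$th ancestor of a beacon $u$, taken to be the seed when $m\ge g(u)$. Let $A_m(u)$ be the set of beacons within $\lfloor m/100\rfloor$ edges of $u_m$. Let $W_m(u)$ be the set reachable from $u_m$ by a path of at most $m+1$ edges on which every beacon $w$ satisfies

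$$
-m/2-1\le g(w)-g(u_m)\le m/2.
$$

The *checkpoints* are the integers obtained from $0$ by iterating $m\mapsto m'=m+1+\lfloor m/100\rfloor$. For a checkpoint $m$, consider the flows on $W_m(u)$ that carry the uniform distribution on $A_m(u)$ to that on $A_{m'}(u)$. Let $f_{u,m}$ be the one with the smallest maximum absolute value, with ties broken lexicographically. This is a linear program on the beacon graph and involves no coordinates.

Whenever $u$ spends a token to create or stock a child, it opens a debt. At the end of that step, the debt has age $0$ and is the unit mass at $u$. For each checkpoint $m<g(u)$, the debt is moved by $f_{u,m}/(m'-m)$ per step while its age grows from $m$ to $m'$. Afterward it rests.

Tokens move against the debts. Orient each edge, and let $F_t$ be minus the total debt flow on it up to step $t$ of the stage. The signed number of tokens passed along it in step $t$ is

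$$
\lfloor F_t\rfloor-\lfloor F_{t-1}\rfloor. \tag{4}
$$

Debts are discarded when the stage ends. Let $\chi_K$ be the net change of the loads during stage $K$, as a function on $V_{2K+1}$.

**Theorem 1.** *There are constants $M,\Theta,M_1$, depending only on $d$, such that the following hold as long as (I) holds.*

*(a) From any loads $b\ge M_1$ on $V_K$, stage $K$ can be executed with the locally available information and tokens. Loads never exceed $\max b+M$, and they end at $3\Delta$ or more.*

*(b) Let $b'\ge M_1$ on $V_K$ and $b'=0$ elsewhere. Then $b'+\chi_K\ge3\Delta$. From these loads, the recorded stage can be run backward, ending with scaffold $V_K$ and loads $b'$. Loads never exceed $\max b'+M$.*

*(c) On $V_K$, any loads in $[3\Delta,\bar b]$ can be changed into any other such loads with the same total in $C\bar b(K+1)$ steps. Loads never exceed $\bar b+M$.*

*Proof:* See Appendix B.

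**Remark 2.** Stage $K$ takes $O(K+1)$ steps, so the scaffold advances at constant speed. A debt of age $\tau$ needs information only from distance $O(\tau)$. The front therefore never waits for a global computation within a stage.

### D. Chart Construction

Let $K^*$ be the smallest number of the form $2^j-1$ with $K^*+1\ge32L$. Once $V_{K^*}$ is complete, the beacons flood their records. Each then computes the same *chart* $w\mapsto q_w\in\mathbb R^d$, with $q_0=0$.

*Without a compass*, $q$ is any solution of the following conditions:

- Every recorded reading is within $\varepsilon$ of the corresponding chart distance.
- Beacons without a recorded reading are more than $1000$ apart in the chart.
- Every point of $B(0,K^*)$ is within distance $3$ of a chart point.

These conditions are semialgebraic, so a fixed quantifier-elimination procedure can select a solution.

*With a compass*, each beacon $v$ has a token probe and park again. This gives an estimate $y_{vw}$ within $2\gamma$ of $p_w-p_v$ for every adjacent $w$. Each coordinate of the chart is a minimum over walks from the seed:

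$$
q_w^\iota=\min_{0=v_0,v_1,\dots,v_l=w}\ \sum_{j=1}^{l}\big(y^\iota_{v_{j-1}v_j}+2\gamma\big). \tag{5}
$$

The *patch* of a point $x$ is the set of beacons with $\|q_w-x\|\le20$.

**Theorem 2.** *Suppose $L\ge1$ and $V_{K^*}$ has been built with (I) holding. Then the chart exists, and there are isometries $T_x$ such that $\Phi(x)=T_xx$ has the following properties for $x,x'\in B(0,L)$.*

*(a) Some chart point is within distance $4$ of $x$, and $\|T_xq_w-p_w\|\le C\gamma$ on the patch of $x$.*

*(b) We have*

$$
\big|\,\|\Phi(x)-\Phi(x')\|-\|x-x'\|\,\big|\le C\gamma(1+\|x-x'\|). \tag{6}
$$

*With a compass, the same bound holds for $\|\Phi(x)-\Phi(x')-(x-x')\|$.*

*(c) A robot whose map contains the patch of $x$, with errors at most $2\gamma$, can locate $\Phi(x)$ in its own frame within $C\gamma$.*

*Proof:* See Appendix C.

## V. Distributed Shape Formation

### A. Settling at a Site

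The robot assigned to site $s$ will end close to $\Phi(s)$. Another robot may occupy that point temporarily. To *settle* at $s$, the robot therefore locates $\Phi(s)$ and stops within map distance $2\delta$ of its estimate, at map distance at least $2\delta$ from all other unsettled robots. It remembers the remaining displacement.

The *host* of $s$ is the lowest-numbered beacon with $\|q_w-s\|\le4$. Put

$$
S_K=S\cap B\big(0,(K+1)/32\big).
$$

Let $\nu_K(w)$ be the number of sites of $S_{2K+1}\setminus S_K$ hosted by $w$. Let $b_K$ be a distribution of $|S_K|-|V_K|$ tokens over $V_K$ that is as even as possible, extended by zero elsewhere.

### B. Formation Strategy

Each operation below is given a fixed number of rounds, equal to its worst-case bound, so no termination detection is needed.

**Algorithm 1: Scaffold-based shape formation**

1. For $K=0,1,3,7,\dots,K^*$:
   - Each sleeper with a reading of at most $3.5$ from a beacon becomes a token of the lowest-numbered such beacon.
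   - The loads are made as even as possible.
   - If $K<K^*$, stage $K$ is executed.
2. The beacons compute the chart.
3. For the values $K=2^j-1$ with $31\le K<K^*$, in decreasing order:
   - The loads are changed to $b_K+\chi_K+\nu_K$.
   - Each host settles one token at each of its sites in $S_{2K+1}\setminus S_K$.
   - Stage $K$ is run backward.
4. The seed assigns the sites of $S_{31}$ to the unsettled robots, including the beacons. One at a time, these robots probe and locate their sites. Then, one at a time, they settle, with the seed last.
5. All robots execute their remaining displacements and stop.

**Theorem 3 (threshold theorem).** *Let $d\in\{2,3\}$. There are constants $\Lambda,C,c>0$, depending only on $d$, with the following property. In the model of Section III, suppose that Assumption 1 holds and $\varepsilon\le ca^2$. Then, for every $n$ and every choice of errors, Algorithm 1 satisfies the following.*

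*(a) Any two robots are always at least $ca$ apart.*

*(b) All robots stop permanently within $Ca^{-d-1}n^{1/d}$ rounds.*

*(c) The robots are assigned bijectively to the sites, and their final positions satisfy*

$$
\big|\,\|p_i-p_j\|-\|s_i-s_j\|\,\big|\le \frac{C\varepsilon}{a}\big(1+\|s_i-s_j\|\big)\quad\text{for all }i,j. \tag{7}
$$

*In particular, $\mathcal D\le 2C\varepsilon/a^2$.*

*(d) With a compass, the bound in (7) also holds for $\|p_i-p_j-(s_i-s_j)\|$. For fixed $a$, each robot then performs a number of arithmetic operations polynomial in $n$.*

*Proof:* See Appendix D.

**Remark 3.** The tolerated error, the clearance and the distortion are all independent of $n$. No settled robot is ever used as a reference. Each site is located directly from beacons in one chart, so only a bounded number of errors separate a final position from that chart.

## VI. Performance Limits

### A. Optimality of Time and Distortion

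**Theorem 4.** *Let $a$ be below a sufficiently small constant, let $\varepsilon\le1$, and let $n=N^d\ge\Lambda$.*

*(a) Some instance satisfying Assumption 1 needs at least $can^{1/d}$ rounds to reach $\mathcal D\le1/2$.*

*(b) For every deterministic strategy and every round, some such instance and some choice of errors give $\mathcal D\ge\varepsilon/3001$ in that round.*

*Proof:* See Appendix E.

For fixed $a$, the orders $n^{1/d}$ and $\varepsilon$ in Theorem 3 therefore cannot be improved.

### B. Effect of Persistent Motion

**Theorem 5.** *Let $S=a\{0,\dots,2N\}^d$ and $a,\varepsilon,\sigma\in(0,1]$. Put $\theta=\varepsilon/3000$ and $\beta=\lceil8/(\varepsilon\sigma)\rceil$. Fix a deterministic strategy, which may be centralized and use a compass, a finite execution of it, and an assignment of sites. Suppose that, in every continuation, every robot except possibly the seed commands $\|z_i\|\ge\sigma$ in every round. Then some continuation reaches*

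$$
\mathcal D\ge\min\left\{\frac12,\ \frac\theta4\left\lfloor\log_\beta\frac{\theta aN}{8}\right\rfloor\right\}. \tag{8}
$$

*Proof:* See Appendix F.

**Remark 4.** However small $\varepsilon>0$ is, the right side of (8) equals $1/2$ for large $N$. For small $a$, Theorem 3 forms the same target with distortion $O(\varepsilon)$ and keeps it forever. Theorem 5 covers PE designs that keep all followers moving at a positive minimum speed. It does not cover designs that leave many robots at rest.

## VII. Conclusion

For separated starts and targets that are dense around a seed, range and odometry sensors of fixed worst-case accuracy suffice at every swarm size. The resulting time and distortion have optimal order. The guarantee becomes impossible if all followers must keep moving.

The proof uses large constants and long messages, and its compass-free chart is not computed efficiently. It also excludes thin targets, such as a single closed curve of robots. Removing these restrictions remains open.

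## Appendix: Theoretical Analysis

### A. Preliminary Lemmas

**Lemma 1.** *An $n$-point set of diameter $D$ has at most $\Lambda(8\sqrt dD)^d$ points that are not bulk points.*

*Proof.* If (2) fails at $x$ for a radius $\rho$, then $\rho<D$. Take the dyadic cube containing $x$ whose side $\ell$ lies in $(\rho/(2\sqrt d),\rho/\sqrt d]$. It is contained in $B(x,\rho)$, so it holds fewer than $\Lambda(2\sqrt d\ell)^d$ points. The maximal cubes obtained in this way are disjoint and lie in a cube of side $4D$. Summing over them gives the bound. ∎

**Lemma 2.** *Under (I), the map and odometry errors of an errand are at most $\gamma=C\varepsilon/a$. The mover can reach any destination at map distance at least $0.9\delta$ from the other robots in $C/a$ rounds, with clearance $\delta/4$. If $c_0$ is small enough in terms of $C_0$, parking is always possible.*

*Proof.* The paths constructed below stay within distance $201$ of the ordering beacon. Beacons of the same color are more than $949$ apart. Simultaneous movers are therefore more than $547$ apart, and all mapped robots are at rest.

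By (1), commands of total length $\ell$ produce a position error of at most $\varepsilon\ell(1+\ell)$ in the initial frame. This is at most $\varepsilon$ during probing, and at most $C\varepsilon$ for $\ell\le1000$.

Let $\xi$ be the true position of a mapped robot in that frame. The readings in (3) are within $2\varepsilon$ of $\|\xi\|$ and $\|\xi-\lambda e_\iota\|$. Formula (3) is exact for those values, so its error is at most $C\varepsilon/a$.

In the map, the balls of radius $0.4\delta$ around the other robots are disjoint and contain neither endpoint of the trip. Take the segment between the endpoints, and replace each chord through a ball by a shortest arc on its boundary. The resulting curve has length at most $700$ and stays within $\delta$ of the segment. Follow it through points at arc-length spacing at most $\delta/10$. This takes $C/a$ rounds, with clearance at least $0.4\delta-\delta/20-2\gamma\ge\delta/4$. Probing has a larger clearance.

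Finally, at most $C_0a^{-d}$ robots can obstruct parking at a given point. If $C_0(6c_0)^d<4^{-d}$, their balls of radius $6\delta$ cannot cover a ball of radius $1/4$. ∎

**Lemma 3.** *The scaffold has the following properties.*

*(i) Beacons are $1$-separated, and each non-seed beacon is within distance $5$ of its parent. Hence $|V_k|\le(10k+1)^d$.*

*(ii) For an integer $m\ge0$, the ball $B(p_v,m+3)$ is covered by $V_{g(v)+m}$ once that generation is complete.*

*(iii) We have $|g(v)-g(w)|\le\|p_v-p_w\|$.*

*Proof.* The true distances of a child differ from the map distances of its vacancy by at most $1/4+2\gamma$. This gives (i), and so each search creates at most $\Delta$ children. It also shows that a beacon of generation $k$ is not covered by $V_{k-2}$.

We claim that every point within distance $4$ of $V_{k-1}$ is covered by $V_k$. By induction, we may assume that the point is farther than $4$ from $V_{k-2}$. It is then within distance $4$ of a beacon of generation $k-1$, and satisfies the first and third vacancy conditions in that beacon's last search. That search failed, so the point is within $2+\gamma$ of a beacon. The claim follows, and iterating it gives (ii).

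For (iii), let $\ell=\|p_v-p_w\|\ge1$ and $j=g(v)+\lceil(\ell-3)_+\rceil$. If $g(w)\ge j+2$, then (ii) would make $p_w$ covered by $V_{g(w)-2}$. Hence $g(w)\le j+1\le g(v)+\ell$. ∎

Adjacent beacons are within distance $8$, and beacons within distance $6.5$ are adjacent. If the segment between two beacons is covered, divide it into equal parts of length at most $1/2$ and choose a nearest beacon at each division point. Consecutive choices are equal or adjacent. We call this a *segment walk*.

**Lemma 4.** *Let $m$ be a checkpoint, and suppose all generations up to $g(u_m)+m/2$ are complete. Then $A_m(u)$ and $A_{m'}(u)$ lie in $W_m(u)$ and have at least $c(m+1)^d$ elements each. The flow $f_{u,m}$ exists, is unaffected by later generations, and satisfies $|f_{u,m}|\le C(m+1)^{1-d}$.*

*Proof.* For $m\le98$, the two sets are $\{u_m\}$ and $\{u_{m+1}\}$, and one parent edge suffices.

Let $m\ge99$, so that $m'-m\le0.021m$. Both sets lie in $U=B(p_{u_m},m/4)$, because $5(m'-m)+0.08m'\le m/4$. By Lemma 3(ii), the concentric ball of radius $m/4+3$ is covered. A segment walk reaches any beacon in this larger ball in at most $m$ edges, staying within $m/4+6\le m/2$ of $u_m$. By Lemma 3(iii), all these beacons lie in $W_m(u)$. The same lemma excludes later generations from $U$, and the definition excludes them from $W_m(u)$.

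For $l\in\{m,m'\}$, put $\rho=\lfloor l/100\rfloor$. Segment walks show that $A_l(u)$ contains all beacons within $\rho/2$ of $u_l$. When $\rho>6$, these beacons cover the concentric ball of radius $\rho/2-3$. Comparing volumes gives

$$
|A_l(u)|\ge\max\{1,(\rho/6-1)_+^d\}\ge c(m+1)^d.
$$

Choose $v\in A_m(u)$ and $w\in A_{m'}(u)$ uniformly and independently, and send a unit along the segment walk with $m$ parts. The expected flow lies in $W_m(u)$ and carries the first distribution to the second.

A fixed beacon is used at index $i$ only if it is within distance $3$ of $p_v+(i/m)(p_w-p_v)$. For $i\le m/2$ and fixed $w$, this confines $p_v$ to a ball of radius $6$, which holds at most $13^d$ beacons. The probability is therefore at most $C(m+1)^{-d}$. For $i>m/2$, exchange $v$ and $w$. Summing over $i$ gives the bound. ∎

**Lemma 5.** *Suppose generation $k-1$ is complete, $s\ge1$, and $2s\le h\le k$. A ball of radius $26h$ contains at most $Ch^d/\log_2(h/s)$ beacons with $k-s\le g<k$.*

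*Proof.* Let $Z$ be the number of these beacons. If $h/s\le100$, the packing bound suffices. Otherwise, let $m$ be a power of two in $[4s,h/2]$. Choose a maximal $11m$-separated subset of the $Z$ beacons. By packing, it has at least $cZ/m^d$ members.

Each member $u$ has $g(u)\ge m$. By Lemma 3(ii), the ball $B(p_{u_m},m/4)$ is covered, so it contains at least $cm^d$ beacons. These balls are disjoint, since their centers are at least $m$ apart. They lie in the ball of radius $29h$ concentric with the given one. By Lemma 3(iii), their beacons satisfy

$$
3m/4<k-g\le3m/2.
$$

Each $m$ thus accounts for at least $cZ$ beacons, and different values of $m$ account for different beacons. There are at least $c\log_2(h/s)$ values of $m$, while the larger ball holds at most $Ch^d$ beacons. ∎

Call a finite set *wide* if it has diameter at most $50$ and contains points $x_0,\dots,x_d$ such that the matrix with columns $x_\iota-x_0$ has least singular value at least $1$.

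**Lemma 6.** *Let $\{x_i\}$ be wide and $\eta\le c$.*

*(i) If the pairwise distances of $\{y_i\}$ are within $\eta$ of those of $\{x_i\}$, some isometry $T$ satisfies $\|Tx_i-y_i\|\le C\eta$ for all $i$.*

*(ii) Two isometries that agree within $\eta$ on $\{x_i\}$ agree within $C\eta$ at every point within distance $50$ of this set.*

*Proof.* Translate so that $x_0=y_0=0$. By polarization, corresponding inner products differ by $O(\eta)$. Let $X$ and $Y$ have the $d$ distinguished points as columns. Then $G=YX^{-1}$ satisfies $G^\top G=I+O(\eta)$, so its orthogonal polar factor $R$ satisfies $Y=RX+O(\eta)$. Therefore

$$
X^\top(R^\top y_i-x_i)=Y^\top y_i-X^\top x_i+O(\eta)=O(\eta).
$$

This proves (i). For (ii), the difference of the isometries is affine, and the points in question have bounded barycentric coordinates with respect to $x_0,\dots,x_d$. ∎

### B. Proof of Theorem 1

*Moving debts.* Fix the end of a step in epoch $k$ and a beacon $w$. Consider a debt opened at $u$ whose age satisfies $m\le\tau<m'$ for a checkpoint $m<g(u)$, and suppose $w\in W_m(u)$.

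Lemma 4 applies because $g(u_m)+m/2\le g(u)$. Also, $m'-m\ge(m+1)/100$. Hence both the mass of this debt at $w$ and its flow on any edge at $w$ in the next step are at most $C(m+1)^{-d}$.

The debt was opened in epoch $g(u)+1$. Together with the definition of $W_m(u)$, this gives

$$
0\le k-1-g(u)\le\lceil\tau/\Theta\rceil\le\tau\le2m,\qquad m/2\le g(u)-g(w)\le3m/2+1.
$$

With $h=k-g(w)$, it follows that

$$
\frac{m+1}{2}\le h\le4(m+1),\qquad \tau<4h,\qquad \|p_u-p_w\|\le13(m+1)\le26h. \tag{9}
$$

In particular, no debt touches generation $k$. The total moving mass at $w$, and the total flow on each of its edges, are at most $Ch^{-d}Z$. Here $Z$ counts the debts of age less than $4h$ opened within distance $26h$ of $w$.

A beacon opens at most $\Delta$ debts in any $\Theta$ consecutive steps. If $h\le\Theta$, packing therefore gives $Z\le Ch^d$.

If $h>\Theta$, the beacons that opened these debts satisfy $k-6h/\Theta\le g<k$. Each opens at most $(M+1)\Delta$ debts altogether. Set $\Theta=2^{M+4}$. Lemma 5 gives

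$$
Z\le\frac{C(M+1)h^d}{\log_2(\Theta/6)}\le Ch^d.
$$

The moving mass and the flow per step are thus bounded by a constant $C_1$ that *does not depend on $M$*.

*Resting debts.* A debt opened in stage $K$ has $K\le g(u)\le2K$. It rests on $A_l(u)$, where $l$ is the first checkpoint with $l\ge g(u)$, so $K\le l\le4K$. This set is centered at the seed and has at least $c(K+1)^d$ elements. It lies within distance $0.32K$ of the seed, and hence in $V_K$.

There are at most $(M+1)|V_{2K+1}|$ debts. The resting mass is therefore at most $C_2(M+1)$ at each beacon of $V_K$, and zero elsewhere.

*Loads.* Choose

$$
M=\lceil(\Delta+1)(C_1+4)\rceil,\qquad M_1=M+\lceil C_2(M+1)\rceil.
$$

Call a beacon *stocked* if it belongs to $V_K$ or its epoch has ended. Without rounding, its load would be $b(w)$ or $M$, respectively, minus the debt mass at $w$. Rule (4) changes this by at most $\Delta$. Between steps, a stocked beacon therefore holds at least

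$$
M-C_1-\Delta\ge\Delta(C_1+3)+4 \tag{10}
$$

tokens. In one step, it needs at most $\Delta(C_1+1)$ tokens for (4), at most $\Delta$ for its children, and one for an unsuccessful search. These are available.

Between steps, loads are at most $\max b+\Delta$. A beacon receives at most $\Delta(C_1+2)$ tokens in a step, which gives the upper bound $\max b+M$.

*Information.* The flow $f_{u,m}$ is determined by the part of $V_{g(u)}$ within $2m+2$ edges of $u$. That part existed when the debt was opened. Every beacon in $W_m(u)$ is within $2m+1$ edges of $u$. Before the debt moves from age $\tau\ge m$, there have been $10(\tau+1)\ge4m+3$ exchanges since it was opened. Both ends of every edge can therefore compute the same value of (4). This proves (a).

*Reversal.* Process the recorded steps in reverse order. Reverse every pass, and undo each creation by parking the child at its parent as a token. The loads between steps are those that the recorded schedule would produce from $b'$, so (10) and the upper bound still apply.

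A stocked beacon thus has the tokens that it must return. A newest beacon returns its $M$ tokens one at a time and holds none when it is removed. This proves (b).

*Redistribution.* For $u\in V_K$, let $f_u$ be the sum of $f_{u,m}$ over all checkpoints $m<K$. Lemma 4 applies, since $g(u_m)+m/2\le\max\{g(u),m/2\}\le K$. The flow $f_u$ carries the unit mass at $u$ to a distribution around the seed that does not depend on $u$.

An edge is used by $f_{u,m}$ only for $u$ within distance $13(m+1)$ of it. On every edge, therefore,

$$
\sum_u|f_u|\le C\sum_{m<K}(m+1)\le C\sum_{m<K}(m'-m)\le C(K+1),
$$

where $m$ runs over checkpoints.

For loads $b,b'$ with equal totals, $\sum_u(b(u)-b'(u))f_u$ carries $b$ to $b'$. By the integrality theorem for network flows, some integer flow $F$ does the same with $|F|\le H$, for an integer $1\le H\le C\bar b(K+1)$. The graph has diameter at most $2K$, so all beacons can learn the data and compute the same $F$ in $C(K+1)$ steps.

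Apply (4) with $F_t=tF/H$ for $H$ steps. The loads stay within $\Delta$ of the linear interpolation from $b$ to $b'$, and each edge carries at most one token per step. All passes are feasible, and the final loads are exactly $b'$. This proves (c). ∎

### C. Proof of Theorem 2

Translate so that $p_0=0$, and note that $K^*\ge31L$.

We use the following observation. Suppose every point of $B(x,14)$ is within distance $4$ of a given point set. Choose $x_0$ in the set within $4$ of $x$, and $x_\iota$ within $4$ of $x_0+10e_\iota$. These points lie in $B(x,18)$ and form a wide set, because $10-4\sqrt d\ge1$.

*Without a compass.* The true positions satisfy the chart conditions by Lemma 3(ii), so a chart exists. Both $p$ and $q$ cover $B(0,K^*)$. Two beacons within distance $50$ in either configuration have a recorded reading, so their distances in the two configurations agree within $2\varepsilon$.

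For $x\in B(0,3L)$, the patch of $x$ is wide in the chart. Lemma 6(i) gives an isometry $T_x$ with $\|T_xq_w-p_w\|\le C\varepsilon$ on that patch. This proves (a).

If $\|x-x'\|\le1$, the two patches share a wide set. Lemma 6(ii) gives $\|T_xx'-T_{x'}x'\|\le C\varepsilon$, and hence $\|\Phi(x)-\Phi(x')\|\le\|x-x'\|+C\varepsilon$. Subdividing an arbitrary segment yields

$$
\|\Phi(x)-\Phi(x')\|\le\|x-x'\|+C\varepsilon(1+\|x-x'\|). \tag{11}
$$

Exchanging $p$ and $q$ gives isometries $T'_y$ and a map $\Psi(y)=T'_yy$ on $B(0,3L)$ that also satisfies (11).

Since $\|\Phi(0)\|\le C\varepsilon$, we have $y=\Phi(x)\in B(0,3L)$ for $x\in B(0,L)$. The wide set of chart points in $B(x,18)$ corresponds to true positions in $B(y,20)$. Thus $T'_yT_x$ moves these chart points by at most $C\varepsilon$. Lemma 6(ii) gives $\|\Psi(\Phi(x))-x\|\le C\varepsilon$. Applying (11) to $\Psi$ now gives the other half of (6).

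*With a compass.* Put $E_w=q_w-p_w$. By telescoping (5), each coordinate of $E_w$ is a shortest-path distance from the seed for edge weights in $[0,4\gamma]$. The minimum therefore exists, and $\|E_v-E_w\|\le7\gamma$ on every edge.

Parent edges and Lemma 3(iii) give $\|E_w\|\le7\gamma\|p_w\|$ for every beacon. Segment walks give

$$
\|E_v-E_w\|\le21\gamma\|p_v-p_w\|\qquad\text{for }p_v,p_w\in B(0,K^*). \tag{12}
$$

Let $\|x\|\le15L$, let $q_w$ be a nearest chart point, and put $\xi=x-q_w$. Comparison with $q_0$ gives $\|q_w\|\le30L$, so $\|p_w\|\le31L$. The point $p_w+\xi=x-E_w$ lies in $B(0,16L)$ and is within distance $3$ of some beacon $v$. By (12),

$$
\|\xi\|\le\|q_v-x\|\le3+21\gamma(\|\xi\|+3).
$$

Hence $\|\xi\|\le4$. For $x\in B(0,L)$, let $T_x$ be translation by $-E_w$. The patch of $x$ is wide, and its true positions lie in $B(0,K^*)$. Statements (a) and (b), including the vector bound, follow from (12).

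*Locating a point.* The robot computes the least-squares isometry from the chart points of the patch to their map points, and applies it to $x$. The patch has a bounded number of points. The isometry $T_x$, followed by the change to the robot's frame, has residuals at most $C\gamma$. The fitted isometry therefore also has residuals at most $C\gamma$, and Lemma 6(ii) proves (c). ∎

### D. Proof of Theorem 3

Set $\Lambda=640^d(M_1+1)$. We argue by induction over the errands, assuming that (I) has held so far.

*Growth.* We have $K^*+1<64L$. For each $K$ in line 1, the ball of radius $K+3$ around the seed is covered, so no sleeper remains in it after waking. By (2) and Lemma 3(i), the number of beacons and tokens is at least

$$
\Lambda\min\{K+3,L\}^d\ge\Lambda\left(\frac{K+1}{64}\right)^d\ge(M_1+1)|V_K|.
$$

The evenly distributed loads are therefore at least $M_1$.

Every woken robot started within distance $4$ of a beacon of $V_K$. By packing, these even loads are at most $Ca^{-d}$, and waking adds at most $Ca^{-d}$ tokens to any beacon. Theorem 1(a) and (c) thus apply throughout line 1. At $K=K^*$, no sleepers remain.

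*Retraction.* We claim that the iteration of line 3 for $K$ starts with scaffold $V_{2K+1}$, loads at least $M_1$, and unfilled sites $S_{2K+1}$. This holds at first because $S_{K^*}=S$.

For $31\le K<K^*$ of the given form, we have $1\le(K+1)/32<L$. By (2), $|S_K|\ge(M_1+1)|V_K|$, so $b_K\ge M_1$ on $V_K$. Packing and the covering bound $|V_K|\ge(K/3)^d$ give $b_K\le Ca^{-d}$. Packing also gives $\nu_K\le Ca^{-d}$.

The requested loads therefore lie in $[3\Delta,Ca^{-d}]$. Their total is

$$
(|S_K|-|V_K|)+(|V_K|-|V_{2K+1}|)+(|S_{2K+1}|-|S_K|)=|S_{2K+1}|-|V_{2K+1}|.
$$

This is the number of tokens, so Theorem 1(c) applies.

Let $s\in S_{2K+1}$, and let $w$ be in its patch. Lemma 3(iii) and Theorem 2 give

$$
g(w)\le\|p_w-p_0\|\le2\|s\|+21\le(K+1)/8+21\le K.
$$

The whole patch, including the host, is still in place and lies in the map of any token of the host. That token can locate $\Phi(s)$ by Theorem 2(c). After settling, the loads are $b_K+\chi_K$, and Theorem 1(b) completes the iteration.

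In line 4, there are $|S_{31}|\le Ca^{-d}$ unsettled robots, all within $5\cdot31+4=159$ of the seed. The patches of the remaining sites lie within distance $23$ of the seed, and hence in $V_{31}$. Each robot probes once before any of them settles, and probing displaces a beacon by at most $\gamma$. Theorem 2(c) therefore applies. The additional probe in the settling errand changes the accuracy of the remembered point by at most $C\gamma$.

*The invariant.* By (6), the points $\Phi(s)$ are $a/2$-separated. Each settled robot is within $3\delta$ of its point, so settled robots are $a/4$-separated.

Sleepers are $a$-separated and beacons are $1$-separated. Each beacon holds at most $Ca^{-d}$ tokens within distance $4$, and only $Ca^{-d}$ robots are unsettled in line 4. These facts give the density bound in (I), with $C_0$ independent of $c_0$. We choose $c_0$ by Lemma 2, and finally the constant in $\varepsilon\le ca^2$.

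Parking leaves a true distance of at least $6\delta-2\gamma$ to every other robot. The preliminary probes of line 4 reduce distances by at most $2\gamma$. Unsettled robots thus remain $5\delta$-separated.

A settling point always exists. If the estimate of $\Phi(s)$ is within $2\delta$ of another unsettled robot in the map, push it radially to distance $2\delta$ from that robot. It is then at least $2.9\delta$ from all the other unsettled robots. Its true distance from every robot exceeds $1.5\delta$, so $\delta$-separation survives the preliminary probes as well. This proves (I).

*Conclusions.* Lemma 2 gives clearance $\delta/4$ during errands. In line 5, each robot stays within $3\delta$ of its own point $\Phi(s)$. This proves (a).

The iterations of lines 1 and 3 for a given $K$ take $Ca^{-d}(K+1)$ steps. These bounds form a geometric series with sum $Ca^{-d}L$. Line 2 takes $CL$ steps, and line 4 takes $Ca^{-d}$ errands. Each step or errand lasts $C/a$ rounds, which proves (b).

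By (1), neither the position nor the frame of a robot changes while it waits. After line 5, robot $i$ is therefore within $C\gamma$ of $\Phi(s_i)$. Theorem 2(b) gives (7) and its vector form. The bound on $\mathcal D$ follows from $\|s_i-s_j\|\ge a$.

With a compass, the computations are polynomially many linear programs, network flow and shortest-path problems of polynomial size, together with the coloring and geometric problems whose size depends only on $a$. This proves (c) and (d). ∎

### E. Proof of Theorem 4

Take $P=a\{0,\dots,N-1\}^d$ and $S=4P$. For small $a$, Assumption 1 holds for these sets, and also when $P$ is dilated by a factor in $[1,2]$. Under any assignment, the ratio of the swarm's diameter to that of $S$ lies in $[1-\mathcal D,1+\mathcal D]$.

To reach $\mathcal D\le1/2$, the swarm must therefore double its diameter. The diameter grows by at most $4$ per round, which proves (a).

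For (b), run the strategy without errors, linking exactly the pairs within distance $1500$. Dilate this entire execution by $\kappa=1+\varepsilon/1500$, keeping its readings, links and commands. The result is also an admissible execution. In any round, the two diameter ratios differ by the factor $\kappa$. One of them therefore differs from $1$ by at least $(\kappa-1)/(\kappa+1)\ge\varepsilon/3001$. ∎

### F. Proof of Theorem 5

The argument follows the scheme of [12], [13]. Let $J$ be the integer part in (8), and let $D^*$ be the right side of (8). We may assume $J\ge1$. Suppose that $\mathcal D<D^*$ at all times in all continuations.

Since $d\ge2$, some lattice row is at distance at least $aN$ from the site of the seed. For an interval of this row of length $\ell$, with end robots $i$ and $j$, define its *stretch* as $\|p_i-p_j\|/\ell-1$.

Suppose that, at some time, an interval of length $\ell=a\beta^k$ has stretch $\zeta$, where $8/\theta\le\ell\le aN$. We construct a continuation in which an interval of length $\ell/\beta$ has stretch at least $\zeta+\theta/2$.

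First continue without errors for

$$
H=\left\lceil\frac{\theta\ell}{\beta\varepsilon\sigma}\right\rceil
$$

rounds, linking exactly the pairs within distance $1500$. The stretch decreases by at most $2H/\ell\le\theta/2$. By the triangle inequality, one of the $\beta$ equal subintervals then has stretch at least $\zeta-\theta/2$. Let $i^*,j^*$ be its end robots, and let $e$ be the unit vector along $p_{j^*}-p_{i^*}$ at that time. Define

$$
\psi_i=\theta\big(\ell/\beta-\|s_i-s_{j^*}\|\big)_+\,e.
$$

Now replace these $H$ rounds by rounds with motion errors $\omega_i=\psi_i/H$, keeping the same links and readings. The errors obey (1), since $\psi_0=0$ and $\|\psi_i\|/H\le\varepsilon\sigma$.

The error-free continuation has $\mathcal D<1/2$, so throughout it

$$
\|\psi_i-\psi_j\|\le\theta\|s_i-s_j\|\le2\theta\|p_i-p_j\|.
$$

Every distance therefore changes by a factor within $1\pm2\theta$. The links remain admissible, and each reading has error at most $3000\theta=\varepsilon$. The strategy receives the same data and issues the same commands. The stretch of the chosen subinterval increases by exactly $\theta$, which completes the construction.

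Start with an interval of length $a\beta^{\lfloor\log_\beta N\rfloor}$, whose stretch exceeds $-D^*$. The construction can be applied $J$ times, because the last interval to which it is applied has length greater than $aN/\beta^J\ge8/\theta$. The resulting stretch exceeds $-D^*+J\theta/2\ge D^*$, a contradiction. ∎
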